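# Multi-bandwidth estimation of extreme regression risk measures: Gaussian limits without a variance condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Regression Conditional Tail Moment (RCTM) of order $b$ is finite when $b\gamma<1$, where $\gamma$ is the conditional extreme-value index. The Gaussian limit obtained by El Methni, Gardes and Girard for its kernel estimator requires $b\gamma<1/2$. We remove this restriction by averaging local polynomial quantile estimators whose bandwidths increase with the depth in the tail. The assumptions are a first-order tail condition, smoothness of order $s$ of the tail quantiles in the $p$-dimensional covariate, and local regularity of the tail scale. At intermediate levels, the suitably tuned estimator is asymptotically Gaussian whenever $b\gamma<1$, for either sign of $\gamma$ and for $\gamma=0$. If $b\gamma<(s+p)/(2s+p)$, the limit holds, with a bounded bias term, at the minimax rate over a class of smooth tails comparable to a reference tail. Above this threshold the minimax rate changes, and we determine it as well. Losses with a non-constant frontier are covered.

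**Keywords:** Conditional tail moment, Local polynomial, Asymptotic normality, Infinite variance, Minimax rate, Extreme-value index.

**AMS subject classification:** 62G32, 62G08, 62G20, 62C20.

## 1 Introduction

When a positive loss $Y$ is observed together with a covariate $X\in\mathbb R^p$, its risk is often summarized by the moments of $Y$ beyond its upper conditional $\alpha$-quantile. These Regression Conditional Tail Moments were introduced in [7] and estimated there for heavy tails and $\alpha=\alpha_n\to0$. Building on the theory of extreme kernel quantiles [5], El Methni, Gardes and Girard [8, Theorem 2] proved asymptotic normality for a conditional extreme-value index $\gamma$ of arbitrary sign. The relative error is of order $(n\ell^p\alpha)^{-1/2}$, where $\ell$ is the smaller of two bandwidths.

That theorem has three limitations. It requires $b\gamma<1/2$ for the moment of order $b$. Its rate does not benefit from the concentration of the tail when $\gamma\le0$, nor from smoothness of higher order. Finally, its bias condition cannot hold near a non-constant frontier, see Paragraph 4.2.

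The first limitation is the most serious, since it is a property of the estimator. For $b\gamma>1/2$, sums of extreme values have non-Gaussian stable limits [4]; see also [15] for the expected shortfall at a fixed level. Without covariates, Gaussian limits have been recovered by extrapolating the tail under a second-order condition [9, 17], and [6] does this for the expected shortfall in all domains of attraction. With covariates, one may assume a location-scale model and pool the residuals [16]. In such models heavy tails need not affect the minimax rate for the location function [24].

We use neither a second-order condition nor a location-scale model. We assume instead that all tail quantiles have smoothness $s$ in the covariate, and that the tail scale is locally regular (condition (A.4) below). Let
$$r:=\frac{s}{2s+p}$$
be the usual nonparametric exponent [21]. Under these assumptions and the tail condition of [8], we prove the following at intermediate levels.

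– An estimator with one bandwidth per quantile level is asymptotically Gaussian in the whole range $b\gamma<1$.

– If $b\gamma<1-r=(s+p)/(2s+p)$, the Gaussian limit holds at the minimax rate, with a bounded bias term. This threshold always exceeds $1/2$. Under Lipschitz smoothness it is $2/3$ for one covariate and $4/5$ for three.

– The threshold cannot be raised. For smooth tails comparable to a Pareto tail, the minimax relative error is of order $(n\alpha)^{-\min(r,\,1-b\gamma)}$ if $b\gamma\neq1-r$. At $b\gamma=1-r$ a logarithmic loss is unavoidable; we bound its power but do not determine it.

The threshold has a simple explanation in the Pareto case. With a bandwidth suited to the level $u$, the quantile of that level is estimated with relative error $(nu)^{-r}$. Its contribution to the error on the RCTM is proportional to $u^{-b\gamma-r}$, which is integrable at zero exactly when $b\gamma<1-r$.

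The ingredients of the estimator are known. Local polynomial quantile regression is due to [2]. Extremal quantile regression is studied in [3] for linear models and in [14] for local linear fits. Regression quantiles are averaged in [18] to estimate the expected shortfall, and bandwidths depending on the quantile level appear in [23]. To our knowledge, the removal of the variance condition by this means and the threshold $1-r$ are new.

Section 2 defines the estimator. The limit theorem and the minimax rates are stated in Section 3, and two applications follow in Section 4. All proofs are in the Appendix.

## 2 Regression risk measures

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where $Y>0$ and $X$ has density $g$. Write $Q(u|z):=\mathrm{RVaR}(u|z)$ for the Regression Value at Risk, that is, the value exceeded with probability $u$ given $X=z$. We assume throughout that $Q(\cdot|z)$ is strictly decreasing and locally absolutely continuous on $(0,1)$. The tail scale is
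$$a(u|z):=-u\,\partial_uQ(u|z).$$
The point $x$ is fixed, and we abbreviate $Q(u)=Q(u|x)$ and $a(u)=a(u|x)$. For $b>0$, the quantity of interest is
$$M_b:=\mathrm{RCTM}_b(\alpha|x)=\mathbb E\big(Y^b\mid Y>Q(\alpha|x),X=x\big)=\frac1\alpha\int_0^\alpha Q(u|x)^b\,du .$$
As in [8], the Regression Conditional Tail Expectation, Variance and Skewness are
$$\mathrm{RCTE}=M_1,\qquad \mathrm{RCTV}=M_2-M_1^2,\qquad \mathrm{RCTS}=M_3/\mathrm{RCTV}^{3/2}.$$

Let $\Pi_d$ be the space of polynomials on $\mathbb R^p$ of degree at most $d$, and let $\mathcal K$ be a kernel. For a level $u$ and a bandwidth $h$, put $Z_i=(X_i-x)/h$ and let $\hat P$ be any measurable minimizer over $\Pi_d$ of
$$G(P):=\sum_{i=1}^n\mathcal K(Z_i)\big\{uP(Z_i)+(Y_i-P(Z_i))_+\big\}.\tag{1}$$
Up to an additive constant, this is the quantile regression criterion. Set $\hat Q(u,h):=\hat P(0)$. Given an integer $m$ and bandwidths $h_1,\dots,h_m$, our estimator is
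$$\hat M_b:=\frac1m\sum_{k=1}^m\big(\hat Q(u_k,h_k)\big)_+^b,\qquad u_k:=\frac{\alpha k}{m}.\tag{2}$$
The same $m$ fits serve for all orders $b$. The main choice of tuning is
$$N:=nh^p\alpha,\qquad m=\lceil N^\tau\rceil,\qquad h_k=h\,(m/k)^\beta,\tag{3}$$
where $h=h_n$ is the bandwidth at level $\alpha$, and $\tau$ and $\beta$ are constants.

## 3 Main results

Our tail condition is that of [8], written in terms of $a$.

**(A.1)** There is $\gamma\in\mathbb R$ such that $a(tu)/a(u)\to t^{-\gamma}$ as $u\to0$, for all $t>0$.

Let $\gamma_+=\max(\gamma,0)$ and $\gamma_-=\min(\gamma,0)$, and define
$$\rho(u):=\frac{a(u)}{Q(u)},\qquad a_b(u):=bQ(u)^{b-1}a(u),\qquad\gamma_b:=b\gamma_++\gamma_- .$$
Under (A.1), $\rho(u)\to\gamma_+$, the function $Q$ is regularly varying at zero with index $-\gamma_+$, and $M_b\sim Q(\alpha)^b/(1-b\gamma_+)$ if $b\gamma<1$. See [8, Lemma 1 and Proposition 1] or [10]. Hence $a_b$, which is the tail scale of $Y^b$, is regularly varying with index $-\gamma_b$.

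The next two conditions concern the design and the kernel. The closed Euclidean ball is denoted by $B(x,h)$.

**(A.2)** The density $g$ is continuous at $x$ and $g(x)>0$.

We fix $h_0>0$ such that $g(x)/2\le g\le2g(x)$ on $B(x,h_0)$.

**(A.3)** $\mathcal K$ is a bounded probability density vanishing outside $B(0,1)$.

The last condition describes how the tail depends on the covariate.

**(A.4)** There are $s>0$, $L>1$, $\bar u\in(0,1)$ and a function $H:(0,1)\to(0,h_0]$, slowly varying at zero, with the following properties.

(a) For $u\le\bar u$ and $h\le H(u)$, there is $P\in\Pi_d$ such that
$$\sup_{z\in B(x,h)}|Q(u|z)-P(z)|\le L\,Q(u)\,(h/H(u))^s .$$

(b) For $u\le\bar u$ and $z\in B(x,H(u))$, one has $1/L\le a(u|z)/a(u)\le L$.

(c) $a(u|z)/a(u)\to1$ as $u\to0$ and $\|z-x\|/H(u)\to0$.

Condition (A.4) involves all small levels. The oscillation condition of [8] only involves thresholds near $Q(\alpha)$, and we do not claim that it implies (A.4). However, the three families considered in [8] satisfy (A.4) when their parameters are smooth. In the examples below, the functions $\mu,\sigma,\theta,y^*$ are of Hölder class $C^s$ near $x$, the last three are positive, $d\ge\lceil s\rceil-1$, and $h_0$ is small.

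**Example 1** (any $\gamma$). Let $Y=\mu(X)+\sigma(X)\varepsilon$, where $\mu\ge0$ and $\varepsilon>0$ is independent of $X$ with a tail satisfying (A.1). Taylor's formula gives (A.4) with constant $H$. This includes the exponential distribution with mean $\sigma(z)$.

**Example 2** ($\gamma>0$). Let $Q(u|z)=u^{-1/\theta(z)}$ and $H(u)=h_0(\log(e/u))^{-1/\min(s,1)}$. The function
$$z\mapsto\log(1/u)\,\{1/\theta(x+H(u)z)-1/\theta(x)\}$$
vanishes at $0$ and is bounded in $C^s(B(0,1))$, uniformly in $u$. Its exponential is then also bounded in $C^s$, and (A.4) follows.

**Example 3** ($\gamma<0$). Let $Q(u|z)=y^*(z)(1-u^{1/\theta(z)})$. The same argument gives (A.4) with the same $H$. If $\theta$ is constant, $H$ may be taken constant.

Let $\phi$ be the vector of monomials of degree at most $d$, and let $\Omega=\int\mathcal K\phi\phi^t$, which is positive definite. The equivalent kernel $\mathcal K^*(z):=\phi(0)^t\Omega^{-1}\phi(z)\mathcal K(z)$ satisfies $\int\mathcal K^*P=P(0)$ for all $P\in\Pi_d$. Define
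$$\Delta(u,h):=\int\mathcal K^*(z)Q(u|x+hz)\,dz-Q(u),\qquad\delta_n:=\frac{(h/H(\alpha))^s}{\rho(\alpha)},$$
$$I(c):=\int_0^1w^{\beta p-c}\int\mathcal K^*(z)\mathcal K^*(w^\beta z)\,dz\,dw .$$

**Theorem 1.** *Assume (A.1)–(A.4). Let $\tau>1/2$, $\beta\in[0,1/p)$ and $\eta\ge1/2$, and let $E\subset(0,\infty)$ be finite, with*
$$\tau(1-\beta p)<1,\qquad\eta>s\beta\tau,\qquad b\gamma_+<1-\frac1{2\tau}\quad\text{for all }b\in E.\tag{4}$$
*Suppose that $\alpha\to0$, $N\to\infty$ and $\delta_n=O(N^{-\eta})$. Then the estimator (2)–(3) satisfies*
$$\left\{\sqrt N\,\frac{\hat M_b-M_b}{a_b(\alpha)}-B_{b,n}\right\}_{b\in E}\xrightarrow{d}\mathcal N\Big(0,\frac{\Sigma}{g(x)}\Big),\qquad\Sigma_{b,b'}=\frac{I(\gamma_b)+I(\gamma_{b'})}{1+\beta p-\gamma_b-\gamma_{b'}},$$
*with $0<\Sigma_{b,b}<\infty$. The deterministic sequence*
$$B_{b,n}:=\frac{\sqrt N}{m\,a_b(\alpha)}\sum_{k=1}^mbQ(u_k)^{b-1}\Delta(u_k,h_k)$$
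*is bounded, and it tends to zero if $\sqrt N\delta_n\to0$.*

Two comments are in order.

– For $d=0$ and the uniform kernel on $B(0,1)$,
$$\Sigma_{b,b}=\frac{2\|\mathcal K\|_2^2}{(1+\beta p-\gamma_b)(1+\beta p-2\gamma_b)}.$$
With $\beta=0$ and $\gamma>0$, this is the variance of [7] in our normalization. Taking $\beta>0$ decreases the variance and moves its pole from $\gamma_b=1/2$ to $\gamma_b=(1+\beta p)/2$.

– The relative error is of order $\rho(\alpha)N^{-1/2}$. If $\gamma\le0$, then $\rho(\alpha)\to0$, so at equal local sample size this is of smaller order than in [8, Theorem 2]. The scale $a_b(\alpha)$ is the one known in the absence of covariates [4, 6].

The constraints (4) can be met whenever $b\gamma<1$ for all $b\in E$. The resulting rates are expressed through the effective sample size
$$\nu_n(u):=n\,u\,H(u)^p\rho(u)^{p/s},$$
which is of order $nu$ when $\gamma>0$ and $H$ is constant. A level $\alpha\to0$ is called *intermediate* if $\nu_n(\alpha)\to\infty$.

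**Corollary 1.** *Assume (A.1)–(A.4), let $\alpha$ be intermediate, and suppose that $\bar b\gamma<1$, where $\bar b=\max E$.*

*(i) If $\bar b\gamma<1-r$, Theorem 1 applies with $\sqrt N=\nu_n(\alpha)^r$. One may take $\beta=1/(2s+p)$, $\eta=1/2$ and any $\tau<1/(2r)$ close enough to $1/(2r)$.*

*(ii) For every $0<\kappa<\min(r,1-\bar b\gamma)$, there is a tuning for which Theorem 1 applies with $\sqrt N=\nu_n(\alpha)^\kappa$ and $B_{b,n}\to0$.*

We turn to optimality. Fix $g$ satisfying (A.2), fix $d,s,L,\bar u,H$, and fix a *reference* quantile function $Q(\cdot)$ satisfying (A.1). The quantities $a,\rho,a_b,\gamma,\nu_n$ now refer to this function. Let $\mathcal P$ be the class of conditional distributions which satisfy (A.4)(a) and (b) with these reference functions, and for which
$$1/L\le Q(u|x)/Q(u)\le L\qquad(u\le\bar u).$$
Every distribution covered by Theorem 1 belongs to the class built on its own tail at $x$. For a fixed $\varepsilon_0\in(0,1/2)$, the minimax error is
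$$\mathcal R_n:=\inf\Big\{t>0:\ \sup_{\mathcal P}\mathbb P(|\tilde M-M_b|>t)\le\varepsilon_0\ \text{ for some estimator }\tilde M\Big\}.$$

**Theorem 2.** *Let $b>0$, $b\gamma<1$ and $\alpha\to0$. In (i)–(iii), suppose that $\alpha$ is intermediate. The following bounds hold for large $n$, with positive constants independent of $n$.*

*(i) If $b\gamma<1-r$, then $\mathcal R_n\asymp a_b(\alpha)\,\nu_n(\alpha)^{-r}$.*

*(ii) If $b\gamma>1-r$, and $u_n^*\to0$ is such that $\nu_n(u_n^*)\to1$, then*
$$\mathcal R_n\asymp\frac{u_n^*\,a_b(u_n^*)}{\alpha}=a_b(\alpha)\,\nu_n(\alpha)^{-(1-b\gamma)+o(1)}.$$

*(iii) If $b\gamma=1-r$, $Q(u)=u^{-\gamma}$ and $H$ is constant, then*
$$c\,(\log n\alpha)^{1-r}\le\frac{\mathcal R_n}{a_b(\alpha)(n\alpha)^{-r}}\le C\log n\alpha .$$

*(iv) If $\nu_n(\alpha)$ is bounded, then $\mathcal R_n\ge c\,a_b(\alpha)$.*

*The upper bounds are attained by (2), with any kernel satisfying (A.3) and suitable $m,h_1,\dots,h_m$.*

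Thus the Gaussian limit in Corollary 1(i) holds at the minimax rate, and the exponents in Corollary 1(ii) come arbitrarily close to the minimax exponent. For a Pareto reference tail and constant $H$, the relative error $(n\alpha)^{-r}$ is attainable over $\mathcal P$ if and only if $b\gamma<(s+p)/(2s+p)$. By (iv), an error $o(a_b(\alpha))$ over $\mathcal P$ is possible only at intermediate levels.

The class $\mathcal P$ imposes no second-order condition, so these lower bounds do not concern models in which extrapolation is justified. Note also that the optimal tunings depend on $s$, $H$ and the reference tail. Their selection from the data is not studied here.

## 4 Applications

### 4.1 Estimation of extreme regression risk measures

The RCTE, RCTV and RCTS are estimated by substituting $\hat M_b$ for $M_b$. Let $(\xi_b)_{b\in E}$ denote the Gaussian limit in Theorem 1.

**Corollary 2.** *Suppose the assumptions of Theorem 1 hold, with $\sqrt N\delta_n\to0$.*

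*(i) If $1\in E$, then*
$$\frac{\sqrt N}{\rho(\alpha)}\Big(\frac{\widehat{\mathrm{RCTE}}}{\mathrm{RCTE}}-1\Big)\xrightarrow{d}(1-\gamma_+)\xi_1 .$$

*(ii) If $\gamma>0$ and $\{1,2\}\subset E$, then*
$$\sqrt N\Big(\frac{\widehat{\mathrm{RCTV}}}{\mathrm{RCTV}}-1\Big)\xrightarrow{d}\xi_V:=\frac{2(1-\gamma)^2(1-2\gamma)}{\gamma}\Big(\xi_2-\frac{\xi_1}{1-\gamma}\Big).$$

*(iii) If $\gamma>0$ and $\{1,2,3\}\subset E$, then*
$$\sqrt N\Big(\frac{\widehat{\mathrm{RCTS}}}{\mathrm{RCTS}}-1\Big)\xrightarrow{d}3\gamma(1-3\gamma)\xi_3-\frac32\xi_V .$$

By Corollary 1(ii), the three statements are available for $\gamma<1$, $0<\gamma<1/2$ and $0<\gamma<1/3$ respectively. Beyond these upper limits the moments involved are infinite. The corresponding limits in [8, Corollary 2] are $1/2$, $1/4$ and $1/6$.

### 4.2 Losses with a frontier

Suppose that the endpoint $y^*(z)$ of $Y$ given $X=z$ is finite. Let $\varphi_b(y|z)=\mathbb E(Y^b\mathbb I\{Y>y\}\mid X=z)$. The bias condition in [8, Theorem 2] forces $\varphi_b(y|x)/\varphi_b(y|x')\to1$, uniformly over $x'$ in the window and over $y$ within a fixed relative distance of $Q(\alpha)$.

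For large $n$, this range of $y$ contains a neighbourhood of $y^*(x)$. If $y^*(x')\ne y^*(x)$, it therefore contains a point strictly between the two endpoints, where the ratio is $0$ or $\infty$. So the condition fails unless $y^*$ is constant near $x$.

Theorem 1 has no such restriction. In Example 3 with constant $\theta$, one has $a_b(\alpha)\asymp\rho(\alpha)\asymp\alpha^{1/\theta}$ and $\nu_n(\alpha)\asymp n\alpha^{1+p/(s\theta)}$. For any $C^s$ frontier, Corollary 1(i) gives a Gaussian limit with error of order
$$\big(\alpha^{2/\theta-1}/n\big)^{s/(2s+p)},\qquad\text{provided }\alpha\to0\text{ and }\alpha\,n^{s\theta/(s\theta+p)}\to\infty .$$
By Theorem 2(i), this order is minimax. At the edge of the range of levels it becomes $n^{-s/(s\theta+p)}$, the familiar rate of frontier estimation; see [12] for $p=1$.

## 5 Appendix: Proofs

### 5.1 Preliminary results

Write $Y_i=Q(U_i|X_i)$, where $U_i$ is uniform on $(0,1)$ and independent of $X_i$. Then $Y_i>Q(u|X_i)$ if and only if $U_i<u$. The positive constants $c,C$ may change from line to line.

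We use two facts on regular variation [1, Theorems 1.5.2 and 1.5.6]. If $f>0$ is measurable and $f(tu)/f(u)\to t^\kappa$ as $u\to0$, the convergence is locally uniform in $t>0$. Moreover, for each $\epsilon>0$ and all small $u$, Potter's bounds hold:
$$\tfrac12t^{\kappa+\epsilon}\le f(tu)/f(u)\le2t^{\kappa-\epsilon},\qquad0<t\le1.\tag{5}$$

For a given pair $(u,h)$, put
$$K_i=\mathcal K(Z_i),\qquad q_i=Q(u|X_i),\qquad S=\sum_iK_i\phi(Z_i)(\mathbb I\{U_i<u\}-u).$$
Polynomials are identified with their coefficient vectors, and $|\cdot|$ is the Euclidean norm.

The first lemma is a deviation inequality. It does not require the approximation error $D$ to be smaller than the tail scale $A$, which matters near a frontier.

**Lemma 1.** *Assume (A.2) and (A.3). Let $u<1/2$, $h\le h_0$, $A>0$, $D\ge0$ and $C_0\ge1$. Suppose that $A/C_0\le a(v|z)\le C_0A$ for $v\in[u/2,2u]$ and $z\in B(x,h)$. Suppose also that $Q(u|\cdot)$ is within $D$ of an element of $\Pi_d$ on $B(x,h)$. Then, with $N'=nh^pu$,*
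$$\mathbb P\big(|\hat Q(u,h)-Q(u|x)|>C(D+Aw)\big)\le Ce^{-cN'w^2},\qquad0<w\le1/2,$$
*where $c$ and $C$ depend only on $C_0,\mathcal K,p,d$ and $g(x)$.*

**Proof.** Add $D$ to the approximating polynomial and rescale the variable. This gives $P_0\in\Pi_d$ with $0\le P_0(z)-Q(u|x+hz)\le2D$ on $B(0,1)$. Integrating $a(v|z)/v$ gives, for $z\in B(x,h)$,
$$\frac{Aw}{C_0}\le Q(u(1-w)|z)-Q(u|z)\le2C_0Aw,\qquad Q(u|z)-Q(u(1+w)|z)\le C_0Aw.\tag{6}$$
Replacing $w$ by $\min\{1/2,\max(w,2C_0D/A)\}$ only changes $C$. We may thus suppose that $w=1/2$ or $2D\le Aw/C_0$. In both cases, when $K_i>0$,
$$q_i<Y_i\le q_i+2D\quad\Longrightarrow\quad u(1-2w)\le U_i<u.\tag{7}$$

*Step 1: an event of high probability.* Let $\kappa=\frac12\inf_{|e|=1}\int\mathcal K(z)|e(z)|\,dz$, which is positive. Then $\int\mathcal K(z)(|e(z)|-\kappa)_+dz\ge\kappa$ for each unit vector $e$. With $e_i=e(Z_i)$, define
$$T=\sum_iK_i\mathbb I\{u(1-2w)\le U_i<u(1+w)\},$$
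$$\Gamma(e)=\sum_iK_i\Big[(e_i-\kappa)_+\mathbb I\{u(1-w)\le U_i<u\}+(-e_i-\kappa)_+\mathbb I\{u\le U_i<u(1+w)\}\Big].$$
These are sums of independent bounded nonnegative variables, with $\mathbb ET\le6g(x)N'w$ and $\mathbb E\Gamma(e)\ge g(x)\kappa N'w/2$. Also, $|\Gamma(e)-\Gamma(e')|\le C|e-e'|T$.

Apply Chernoff's bounds to $T$, and to $\Gamma$ on a sufficiently fine fixed net of the unit sphere. Apply Bernstein's inequality to the coordinates of $S$, which are centred with variances at most $CN'$. For some constants $c_1,C_1>0$, outside an event of probability at most $Ce^{-cN'w^2}$,
$$T\le C_1N'w,\qquad\inf_{|e|=1}\Gamma(e)\ge c_1N'w,\qquad|S|\le c_1N'w/2.\tag{8}$$

*Step 2: location of the minimizers.* Let $\varrho=C_2(D+Aw)$, where $C_2>\max(2C_0/\kappa,\,4C_1/c_1)$. For a unit vector $e$, put $y_i=P_0(Z_i)+\varrho e_i$. A subgradient at $t=\varrho$ of the convex function $t\mapsto G(P_0+te)$ is
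$$V(e)=\sum_iK_ie_i(u-\mathbb I\{Y_i>y_i\})=-e^tS+\sum_iK_ie_i\big(\mathbb I\{Y_i>q_i\}-\mathbb I\{Y_i>y_i\}\big).$$
We bound the terms of the last sum from below.

– If $e_i\ge0$, then $y_i\ge q_i$ and the term is nonnegative. If moreover $e_i>\kappa$, then $y_i\ge Q(u(1-w)|X_i)$ by (6). The term is then at least $K_ie_i\mathbb I\{u(1-w)\le U_i<u\}$.

– If $e_i<-\kappa$, then $y_i\le q_i+2D-\varrho\kappa\le Q(u(1+w)|X_i)$. The term is at least $K_i|e_i|\mathbb I\{u\le U_i<u(1+w)\}$.

– If $-\kappa\le e_i<0$, the term is negative only when $q_i<Y_i\le y_i$. In that case $\varrho|e_i|\le2D$ and $y_i\le q_i+2D$. By (7), the term is at least $-(2D/\varrho)K_i\mathbb I\{u(1-2w)\le U_i<u\}$.

Under (8) we obtain $V(e)\ge-|S|+\Gamma(e)-2T/C_2>0$ for all unit vectors $e$. Every minimizer of (1) therefore satisfies $|\hat P-P_0|\le\varrho$. Hence $|\hat Q(u,h)-Q(u|x)|\le\varrho+2D$. ∎

The second lemma linearizes a single fit. It follows the convexity method of [13, 19], in the following form [11, Basic Corollary]. Suppose that convex random functions equal $\frac12v^tVv-W_n^tv+c_n+o_{\mathbb P}(1)$ for each $v$, where $V$ is positive definite, $W_n=O_{\mathbb P}(1)$ and $c_n$ does not depend on $v$. Then their minimizers equal $V^{-1}W_n+o_{\mathbb P}(1)$.

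**Lemma 2.** *Assume (A.1)–(A.4). Let $u\to0$ and $N'=nh^pu\to\infty$, with $(h/H(u))^s/\rho(u)=O(N'^{-1/2})$. Then*
$$\frac{\hat Q(u,h)-Q(u)-\Delta(u,h)}{a(u)}=\frac1{g(x)N'}\sum_i\mathcal K^*(Z_i)(\mathbb I\{U_i<u\}-u)+o_{\mathbb P}(N'^{-1/2}).$$

**Proof.** Since $\rho$ is bounded near zero, $h/H(u)\to0$. Write $A=a(u)$. By (A.4)(a), there is $P_0\in\Pi_d$ such that $f(z):=P_0(z)-Q(u|x+hz)$ is $O(A/\sqrt{N'})$ uniformly on $B(0,1)$. Put
$$W_i(y)=\int_0^y\big(\mathbb I\{Y_i>q_i\}-\mathbb I\{Y_i>q_i+t\}\big)dt\in[0,|y|].$$
For a fixed $v\in\Pi_d$,
$$A^{-1}G\big(P_0+Av/\sqrt{N'}\big)=c_n-\frac{v^tS}{\sqrt{N'}}+A^{-1}\sum_iK_iW_i\big(f(Z_i)+Av(Z_i)/\sqrt{N'}\big),\tag{9}$$
where $c_n$ does not depend on $v$.

By (A.1) and (A.4)(c), $a(u'|z)/A\to1$ uniformly in $z\in B(x,h)$ whenever $u'/u\to1$. Integrating and inverting, we get
$$u-\mathbb P(Y_i>q_i+t\mid X_i)=(1+o(1))\,ut/A,$$
uniformly for $X_i\in B(x,h)$ and $t=O(A/\sqrt{N'})$. The last term of (9) thus has expectation
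$$\frac{g(x)}2\int\mathcal K(z)\big(\sqrt{N'}f(z)/A+v(z)\big)^2dz+o(1)=O(1).$$
Its summands are nonnegative and bounded by $C/\sqrt{N'}$, so its variance tends to zero.

Since $S/\sqrt{N'}=O_{\mathbb P}(1)$, the convexity result gives
$$\frac{\sqrt{N'}}A(\hat P-P_0)=\Omega^{-1}\Big(\frac S{g(x)\sqrt{N'}}-\frac{\sqrt{N'}}A\int\mathcal K\phi f\Big)+o_{\mathbb P}(1).$$
Multiply by $\phi(0)^t$ and use $P_0(0)-\int\mathcal K^*f=Q(u)+\Delta(u,h)$. ∎

We now consider all levels together. Put $\hat Q_k=\hat Q(u_k,h_k)$, $N_k=nh_k^pu_k$, and
$$\omega_k=\frac{a_b(u_k)}{\sqrt{N_k}}+Q(u_k)^b\Big(\frac{h_k}{H(u_k)}\Big)^s,\qquad\omega_0=\frac1\alpha\int_0^\alpha\min\Big(1,\frac{u_1}u\Big)a_b(u)\,du .$$

**Lemma 3.** *Assume (A.2) and (A.3). Let $b\gamma<1$, let $\alpha$ be small enough, and suppose $h_k\le H(u_k)/2$ for all $k$. For each distribution in $\mathcal P$, there is an event $\mathcal G$ with $\mathbb P(\mathcal G^c)\le C\sum_ke^{-cN_k}$ such that*
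$$\Big\|\big((\hat Q_k)_+^b-Q(u_k|x)^b\big)\mathbb I_{\mathcal G}\Big\|_{L^2}\le C\omega_k,\qquad k=1,\dots,m.$$
*Moreover, $0\le M_b-m^{-1}\sum_kQ(u_k|x)^b\le C\omega_0$. The constants are uniform over $\mathcal P$, $m$ and the bandwidths.*

**Proof.** For small $u$ and $v\in[u/2,2u]$, we have $H(v)\ge H(u)/2$ and $a(v)\asymp a(u)$. Lemma 1 therefore applies at each level, with $A_k=a(u_k)$ and $D_k=LQ(u_k)(h_k/H(u_k))^s$.

Let $\mathcal G$ be the event that $|\hat Q_k-Q(u_k|x)|\le C(D_k+A_k/2)$ for all $k$, with $C$ as in Lemma 1. The case $w=1/2$ bounds $\mathbb P(\mathcal G^c)$. Integrating the deviation inequality over $w\le1/2$ gives
$$\mathbb E\big[(\hat Q_k-Q(u_k|x))^2\mathbb I_{\mathcal G}\big]\le C(D_k^2+A_k^2/N_k).$$
On $\mathcal G$ the ratio $\hat Q_k/Q(u_k|x)$ is bounded, because $\rho$ is bounded. The function $t\mapsto(t_+^b-1)/(t-1)$ is bounded on bounded sets. Hence, on $\mathcal G$,
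$$\big|(\hat Q_k)_+^b-Q(u_k|x)^b\big|\le CQ(u_k)^{b-1}\,|\hat Q_k-Q(u_k|x)|,$$
which proves the first claim.

For the second claim, monotonicity and Fubini's theorem give
$$0\le M_b-\frac1m\sum_kQ(u_k|x)^b\le\frac1\alpha\int_0^{u_1}\big(Q(u|x)^b-Q(\alpha|x)^b\big)du=\frac1\alpha\int_0^\alpha\min(u,u_1)\,bQ(u|x)^{b-1}a(u|x)\frac{du}u .$$
The right-hand side is at most $C\omega_0$ by the definition of $\mathcal P$. ∎

The next lemma is deterministic. Its part (ii) provides the integrable bound that replaces the variance condition.

**Lemma 4.** *Assume (A.1), and let the tuning and the sequences be as in Theorem 1. Put $t_k=k/m$. Fix $\zeta<1$ with $\zeta>b\gamma_++1/(2\tau)$ for all $b\in E$. Then, for $b\in E$:*

*(i) $\max_kh_k/H(u_k)\to0$, and $\sum_ke^{-cN_k}\to0$ for every $c>0$;*

*(ii) $\sqrt N\,\omega_k/a_b(\alpha)\le Ct_k^{-\zeta}$ for $k=1,\dots,m$ and large $n$;*

*(iii) $\sqrt N\,\omega_0/a_b(\alpha)\to0$.*

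**Proof.** Note that $t_k\ge N^{-\tau}/2$. Below, $\epsilon>0$ is small.

(i) By (5),
$$(h_k/H(u_k))^s\le C\rho(\alpha)\,\delta_n\,t_k^{-s\beta-\epsilon}.\tag{10}$$
This is $O(N^{-\eta+\tau(s\beta+\epsilon)})$, which tends to zero by (4). Next, $N_k=Nt_k^{1-\beta p}=N_1k^{1-\beta p}$, where $\beta p<1$ and $N_1\ge cN^{1-\tau(1-\beta p)}\to\infty$. The second assertion follows.

(ii) By (5), the first part of $\omega_k$ contributes at most $Ct_k^{-\gamma_b-(1-\beta p)/2-\epsilon}$. This is at most $Ct_k^{-\zeta}$, since $\gamma_b\le b\gamma_+$ and $1-\beta p<1/\tau$.

Using $a_b(\alpha)=b\rho(\alpha)Q(\alpha)^b$ and (10), the second part contributes at most
$$C\sqrt N\delta_n\,t_k^{-b\gamma_+-s\beta-2\epsilon}.$$
Now $\sqrt N\delta_n\le CN^{-(\eta-1/2)}\le Ct_k^{(\eta-1/2)/\tau}$ and $\eta/\tau>s\beta$. This contribution is thus at most $Ct_k^{-b\gamma_+-1/(2\tau)-2\epsilon}\le Ct_k^{-\zeta}$.

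(iii) Choose $\kappa\in(1/(2\tau),1-b\gamma_+)$. Since $\min(1,y)\le y^\kappa$,
$$\frac{\omega_0}{a_b(\alpha)}\le2\int_0^1(mt)^{-\kappa}t^{-b\gamma_+-\epsilon}dt\le CN^{-\tau\kappa}=o(N^{-1/2}).\qquad∎$$

The lower bounds rely on Le Cam's two-point method [22, Chapter 2]. Several blocks of levels are perturbed, each on its own window.

**Lemma 5.** *In the setting of Theorem 2, let $v_1,\dots,v_J>0$ satisfy $v_1\le\alpha$ and $v_{j+1}\le v_j/2$. Let $\lambda_j\in(0,1]$ satisfy $\sum_j\nu_n(v_j)\lambda_j^{1/r}\le1$. Then, for small $\alpha$,*
$$\mathcal R_n\ge\frac c\alpha\sum_{j=1}^J\lambda_jv_ja_b(v_j),$$
*where $c$ does not depend on $n$, $J$, $(v_j)$ or $(\lambda_j)$.*

**Proof.** Let $\psi\ge0$ be a nonzero $C^1$ function supported in $[1/2,1]$. Let $\chi:\mathbb R^p\to[0,1]$ be smooth, supported in $B(0,1)$ and equal to $1$ on $B(0,1/2)$. Put
$$\ell_j=H(v_j)\Big(\frac{\rho(v_j)\lambda_j}{1+\gamma_+}\Big)^{1/s}\le h_0,\qquad\Phi_z(u)=u-c_0\sum_j\lambda_jv_j\,\psi\Big(\frac u{v_j}\Big)\chi\Big(\frac{z-x}{\ell_j}\Big),$$
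where $c_0>0$ is a small constant. On $[v_j/2,v_j]$, both $|\Phi_z'-1|$ and $|\Phi_z(u)/u-1|$ are at most $Cc_0\lambda_j$. Outside these intervals $\Phi_z$ is the identity. Thus $\Phi_z$ is an increasing $C^1$ bijection of $(0,1)$ which preserves each interval. We compare the models
$$Q_0(u|z)=Q(u),\qquad Q_1(u|z)=Q(\Phi_z(u)).$$

*Both models belong to $\mathcal P$.* This is clear for $Q_0$. The tail scale of $Q_1$ is $a(\Phi_z(u))\,u\Phi_z'(u)/\Phi_z(u)$. By the local uniformity in regular variation, its ratio to $a(u)$ lies in $[1/L,L]$ when $c_0$ and $\alpha$ are small. So does $Q_1(u|x)/Q(u)$.

To check (A.4)(a), let $u\in[v_j/2,v_j]$. The function $Q_1(u|\cdot)$ is constant on $B(x,\ell_j/2)$. For $h>\ell_j/2$ and all $z$,
$$|Q_1(u|z)-Q(u)|\le Cc_0\lambda_ja(v_j)\le C'c_0\,Q(u)\,(h/H(u))^s,$$
and it suffices to take $C'c_0\le L$.

*The models are close.* Given $X=z$, their $\chi^2$-divergence equals that of $\Phi_z(U)$ from $U$. It is at most $Cc_0^2\sum_j\lambda_j^2v_j\mathbb I\{\|z-x\|\le\ell_j\}$. The Kullback–Leibler divergence between the laws of the two samples is therefore at most
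$$Cc_0^2\sum_jnv_j\ell_j^p\lambda_j^2\le Cc_0^2\sum_j\nu_n(v_j)\lambda_j^{2+p/s}\le Cc_0^2,$$
since $2+p/s=1/r$. By Pinsker's inequality, their total variation distance is less than $1-2\varepsilon_0$ for small $c_0$.

*The targets are separated.* The two values of $M_b$ differ by
$$\frac1\alpha\int_0^\alpha\int_{\Phi_x(u)}^ua_b(v)\frac{dv}v\,du\ge\frac{c\,c_0}\alpha\sum_j\lambda_jv_ja_b(v_j).$$
Suppose that, under each model, an estimator had error less than half this difference with probability at least $1-\varepsilon_0$. The two events are disjoint, so the total variation distance would be at least $1-2\varepsilon_0$. This is a contradiction. ∎

### 5.2 Proofs of main results

**Proof of Theorem 1.** The distribution belongs to the class $\mathcal P$ built on $Q(\cdot|x)$. By Lemma 4(i), Lemma 3 applies for large $n$ and $\mathbb P(\mathcal G)\to1$. For $b\in E$, define
$$F_{b,k}=\sqrt N\,\frac{(\hat Q_k)_+^b-Q(u_k)^b}{a_b(\alpha)},\qquad\Delta_{b,k}=\sqrt N\,\frac{bQ(u_k)^{b-1}\Delta(u_k,h_k)}{a_b(\alpha)},$$
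$$\Lambda_{b,k}=\frac{t_k^{\beta p-1-\gamma_b}}{g(x)\sqrt N}\sum_{i=1}^n\mathcal K^*\Big(\frac{X_i-x}{h_k}\Big)(\mathbb I\{U_i<u_k\}-u_k).$$
Then $B_{b,n}=m^{-1}\sum_k\Delta_{b,k}$. By Lemma 3 and Lemma 4(iii),
$$\sqrt N\,\frac{\hat M_b-M_b}{a_b(\alpha)}=\frac1m\sum_kF_{b,k}+o(1).\tag{11}$$

*Step 1: domination.* Since $\mathcal K^*$ reproduces polynomials, (A.4)(a) gives
$$|\Delta(u_k,h_k)|\le CQ(u_k)(h_k/H(u_k))^s .$$
A variance calculation gives $\|\Lambda_{b,k}\|_{L^2}\le Ct_k^{-\gamma_b-(1-\beta p)/2}$. Together with Lemma 3 and Lemma 4(ii), these bounds yield
$$\|F_{b,k}\mathbb I_{\mathcal G}\|_{L^2}+|\Delta_{b,k}|+\|\Lambda_{b,k}\|_{L^2}\le Ct_k^{-\zeta}.\tag{12}$$
For $t\in(0,1]$, let $k(t)=\lceil mt\rceil$. An average over $k$ is an integral over $t$, and $t_{k(t)}^{-\zeta}\le t^{-\zeta}$ is integrable. Hence $B_{b,n}$ is bounded. For fixed $t$ we have $\Delta_{b,k(t)}=O(\sqrt N\delta_n)$. By dominated convergence, $B_{b,n}\to0$ when $\sqrt N\delta_n\to0$.

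*Step 2: linearization.* Fix $t$ and let $k=k(t)$. Then $N_k\sim Nt^{1-\beta p}$ and $(h_k/H(u_k))^s/\rho(u_k)=O(\delta_n)$, so Lemma 2 applies. In particular $\hat Q_k/Q(u_k)\to1$ in probability. Also $a_b(u_k)/a_b(\alpha)\to t^{-\gamma_b}$. A first-order expansion of $y\mapsto y^b$ gives
$$F_{b,k(t)}-\Delta_{b,k(t)}-\Lambda_{b,k(t)}\xrightarrow{\mathbb P}0 .$$
After multiplication by $\mathbb I_{\mathcal G}$, this variable is bounded in $L^2$ by (12), so it tends to zero in $L^1$. We integrate over $t$, again using (12), and obtain from (11)
$$\sqrt N\,\frac{\hat M_b-M_b}{a_b(\alpha)}-B_{b,n}=\frac1m\sum_k\Lambda_{b,k}+o_{\mathbb P}(1).\tag{13}$$

*Step 3: the Gaussian limit.* Put
$$\sigma_{b,b'}(t,t')=t^{\beta p-1-\gamma_b}\,t'^{\,\beta p-1-\gamma_{b'}}\min(t,t')\int\mathcal K^*(t^\beta z)\mathcal K^*(t'^\beta z)\,dz .$$
This function is continuous on $(0,1]^2$, because dilations act continuously on $L^2(\mathbb R^p)$. By the Cauchy–Schwarz inequality, its absolute value is at most $C(tt')^{-\zeta}$.

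Fix $t_0\in(0,1)$. Since $h\to0$ and $\alpha\to0$, condition (A.2) gives
$$\operatorname{cov}(\Lambda_{b,k},\Lambda_{b',l})=\sigma_{b,b'}(t_k,t_l)/g(x)+o(1),$$
uniformly for $t_k,t_l>t_0$. The vector $(m^{-1}\sum_{k:\,t_k>t_0}\Lambda_{b,k})_{b\in E}$ is a sum of $n$ independent centred vectors, each bounded by $C(t_0)/\sqrt N$. By Lindeberg's theorem, it is asymptotically centred Gaussian with covariances $g(x)^{-1}\iint_{(t_0,1]^2}\sigma_{b,b'}$.

By (12), the omitted part of the average has $L^2$ norm at most $Ct_0^{1-\zeta}$, uniformly in large $n$. We may therefore let $t_0\to0$ [20, Theorem 3.2]. The right-hand sides of (13) are thus jointly asymptotically Gaussian, with covariances $g(x)^{-1}\iint_{(0,1]^2}\sigma_{b,b'}$.

*Step 4: the covariance.* On $\{t<t'\}$, substitute $t=wt'$ and rescale $z$ by $t'^\beta$. This region contributes
$$I(\gamma_b)\int_0^1t'^{\,\beta p-\gamma_b-\gamma_{b'}}dt'=\frac{I(\gamma_b)}{1+\beta p-\gamma_b-\gamma_{b'}},$$
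where the denominator is positive by (4). Adding the symmetric region gives $\Sigma_{b,b'}$. Finally,
$$\Sigma_{b,b}=\int_0^1\!\!\int\Psi(z,v)^2dz\,dv,\qquad\Psi(z,v)=\int_v^1t^{\beta p-1-\gamma_b}\mathcal K^*(t^\beta z)\,dt .$$
Since $\int\Psi(z,v)\,dz=\int_v^1t^{-1-\gamma_b}dt>0$, we have $\Sigma_{b,b}>0$. ∎

**Proof of Corollary 1.** By definition, $N=\nu_n(\alpha)\delta_n^{p/s}$. The bandwidth
$$h=H(\alpha)\rho(\alpha)^{1/s}\nu_n(\alpha)^{-\eta/(s+p\eta)}$$
gives $\delta_n=N^{-\eta}$ and $N=\nu_n(\alpha)^{s/(s+p\eta)}\to\infty$. Thus $\sqrt N=\nu_n(\alpha)^\kappa$ corresponds to
$$\eta=\frac sp\Big(\frac1{2\kappa}-1\Big).$$
This value equals $1/2$ if $\kappa=r$. It exceeds $1/2$ if $\kappa<r$, and then $B_{b,n}\to0$. It remains to check (4).

If $\bar b\gamma<1-r$, take $\beta=1/(2s+p)$, so that $1-\beta p=2r$ and $s\beta=r$. The first two constraints hold for any $\tau<1/(2r)$ and $\eta\ge1/2$. The third holds for $\tau$ close to $1/(2r)$.

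If $1-r\le\bar b\gamma<1$ and $\kappa<1-\bar b\gamma$, choose $\tau$ strictly between $1/(2(1-\bar b\gamma))$ and $1/(2\kappa)$. Then $\tau>1$ and $s(\tau-1)/p<\eta$. Any $\beta$ slightly larger than $(1-1/\tau)/p$ satisfies (4). ∎

**Proof of Theorem 2.** In (ii) and (iii) we have $\gamma>0$, so $\nu_n/n$ is a fixed regularly varying function of index $1$. Hence $u_n^*$ exists. By (5), $\alpha/u_n^*\to\infty$ and $\nu_n(\alpha)=(\alpha/u_n^*)^{1+o(1)}$. Applying (5) to $u\,a_b(u)$ gives the equality stated in (ii).

*Lower bounds.* Apply Lemma 5 with $J=1$ and $\lambda_1=\min(1,\nu_n(v_1)^{-r})$. The choice $v_1=\alpha$ gives (i) and (iv), and $v_1=u_n^*$ gives (ii).

For (iii), take
$$J=\lfloor\tfrac12\log_2(n\alpha)\rfloor,\qquad v_j=2^{1-j}\alpha,\qquad\lambda_j=(J\nu_n(v_j))^{-r}.$$
The conditions of Lemma 5 hold for large $n$. Since $b\gamma+r=1$, each term $\lambda_jv_ja_b(v_j)$ is of order $(Jn)^{-r}$. Therefore
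$$\mathcal R_n\ge c\,J^{1-r}n^{-r}/\alpha\asymp J^{1-r}a_b(\alpha)(n\alpha)^{-r}.$$

*Upper bounds.* Suppose that $h_k\le H(u_k)/2$ for all $k$, and that the bound on $\mathbb P(\mathcal G^c)$ in Lemma 3 is at most $\varepsilon_0/2$. Markov's inequality then shows that the estimator (2) achieves
$$\mathcal R_n\le C\Big(\omega_0+\frac1m\sum_{k=1}^m\omega_k\Big).\tag{14}$$
For (i), use the tuning of Corollary 1(i). Lemma 4 involves only the reference functions. It shows that (14) applies and that its right-hand side is $O(a_b(\alpha)/\sqrt N)$.

For (ii) and (iii), let $A$ be a large constant and take
$$m=\lfloor\alpha/(Au_n^*)\rfloor,\qquad h_k=H(u_k)\,\nu_n(u_k)^{-1/(2s+p)} .$$
Then $u_1\sim Au_n^*$ and $\nu_n(u_1)\to A$. By (5), $\nu_n(u_k)\ge A\sqrt k/4$ for large $n$. Since $\rho(u)\to\gamma>0$, we also have
$$N_k\asymp\nu_n(u_k)^{2r},\qquad\omega_k\le Ca_b(u_k)\nu_n(u_k)^{-r}.$$
The conditions for (14) therefore hold when $A$ is large enough. Using (5), $0<b\gamma<1$ and $1/m=u_1/\alpha$, we obtain for small $\epsilon>0$
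$$\omega_0\le C\,\frac{u_1a_b(u_1)}\alpha,\qquad\frac1m\sum_{k=1}^m\omega_k\le C\,\frac{u_1a_b(u_1)}\alpha\sum_{k=1}^mk^{-b\gamma-r+\epsilon}.$$
In (ii) the last sum is bounded, and $u_1a_b(u_1)\asymp u_n^*a_b(u_n^*)$. In (iii) all the functions are exact powers, so we may take $\epsilon=0$. The sum is then $O(\log n\alpha)$, and $u_1a_b(u_1)/\alpha\asymp a_b(\alpha)(n\alpha)^{-r}$. ∎

**Proof of Corollary 2.** Recall that $a_b(\alpha)/M_b\sim b\rho(\alpha)(1-b\gamma_+)$. This gives (i).

If $\gamma>0$, then $M_b/Q(\alpha)^b\to1/(1-b\gamma)$. By Theorem 1, the variables $\sqrt N(\hat M_b-M_b)/Q(\alpha)^b$ converge jointly to $b\gamma\,\xi_b$. Moreover,
$$\frac{\mathrm{RCTV}}{Q(\alpha)^2}\to\frac{\gamma^2}{(1-\gamma)^2(1-2\gamma)}>0 .$$
Statements (ii) and (iii) follow from the delta method, applied to $(y_1,y_2)\mapsto y_2-y_1^2$ and $(y_1,y_2,y_3)\mapsto y_3(y_2-y_1^2)^{-3/2}$. ∎
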